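# Ricceri's non-convex minimax theorems via the intermediate value theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of Ricceri's two minimax theorems for functions $f:X\times I\to\mathbf R$, with $I$ a real interval, in which $f(x,\cdot)$ need not be quasi-concave. No multifunctions are used. In the first theorem, a saddle point on each compact interval of the exhaustion is found by two applications of the intermediate value theorem.

&nbsp;

Sion's theorem ([9]) derives the equality
$$\sup_Y\inf_X f=\inf_X\sup_Y f$$
from compactness, semicontinuity, quasi-convexity in $x$ and quasi-concavity in $y$. It has been known since Wu's work ([10]) that connectedness can take over part of the role of convexity. In [8], Ricceri showed that, when $Y$ is a real interval, quasi-concavity can be replaced by a condition on the global maxima of $f(x,\cdot)$ alone.

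The only proofs of his two theorems that we know are the original ones. They rest on the following results:

- an upper semicontinuity theorem for the multifunction of global minima ([8], Proposition 1);
- two theorems on the connectedness of the graph of a multifunction ([3], Theorem 7.4.4, and [6], Proposition 5.7);
- an intersection principle for multifunctions ([5], Theorem 2.2);
- an exhaustion result ([7], Proposition 2.1).

In this note we prove both theorems, under their original hypotheses, without calling on any of these.

Spaces and intervals are understood to be non-empty, and no separation axiom is assumed. Following [8], we call a function $g:X\to[-\infty,+\infty[$ *relatively inf-compact* if each of the sets $\{x\in X:g(x)<r\}$, $r\in\mathbf R$, lies in a compact subset of $X$. We call it *inf-connected* if each of these sets is connected.

The two theorems are the following.

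**THEOREM 1** ([8], Theorem 1). - *Let $X$ be a topological space, $I$ the union of compact real intervals $I_1\subseteq I_2\subseteq\cdots$, and $f:X\times I\to\mathbf R$ a continuous function. Suppose that the global minima of $f(\cdot,\lambda)$ form a connected set for every $\lambda\in I$, and that, for every $n$:*

$(a_1)$ *$\inf_{\lambda\in I_n}f(\cdot,\lambda)$ is relatively inf-compact;*

$(b_1)$ *the global maxima of $f(x,\cdot)_{|I_n}$ form a connected set for every $x\in X$.*

*Then*
$$\sup_I\inf_X f=\inf_X\sup_I f .$$

**THEOREM 2** ([8], Theorem 2). - *Let $X$ be a topological space, $I=[a,b]$, and $f:X\times I\to\mathbf R$ an upper semicontinuous function which is continuous in the first variable. Suppose that:*

$(a_2)$ *$f(\cdot,\lambda)$ is inf-connected for every $\lambda$ in a dense subset $D$ of $I$;*

$(b_2)$ *the global maxima of $f(x,\cdot)$ form a connected set for every $x\in X$.*

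*Then*
$$\sup_I\inf_X f=\inf_X\sup_I f .$$

**REMARK 1.** - The inequality $\sup_I\inf_X f\le\inf_X\sup_I f$ holds for any function, so only the opposite one needs proof.

We use the classical fact that a maximum over a fixed compact set depends continuously on parameters (see [1]). Its proof is included for completeness.

**PROPOSITION A.** - *Let $Z$ be a topological space, $T$ a compact space, and $g:Z\times T\to\mathbf R$ an upper semicontinuous function which is continuous in the first variable. Then $z\mapsto\max_{t\in T}g(z,t)$ is continuous.*

PROOF. The maximum exists by upper semicontinuity. Being a supremum of continuous functions, it is lower semicontinuous in $z$. If it is less than $r$ at $z_0$, the open set $\{g<r\}$ contains $\{z_0\}\times T$. By compactness, that set contains $V\times T$ for some neighbourhood $V$ of $z_0$, and so the maximum is less than $r$ on $V$. △

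The idea common to both proofs is to compare the maximum of $f(x,\cdot)$ to the right of $\lambda$ with its maximum to the left. This turns the condition "$\lambda$ is a global maximum" into a scalar equation to which a change-of-sign argument applies.

**PROPOSITION 1.** - *Let $f:X\times[a,b]\to\mathbf R$ be upper semicontinuous and continuous in the first variable, and let it satisfy $(b_2)$. Put*
$$h(x,\lambda)=\max_{\mu\in[\lambda,b]}f(x,\mu)-\max_{\mu\in[a,\lambda]}f(x,\mu).$$
*Then, for all $x\in X$ and $\lambda\in[a,b]$:*

$(i)$ *$h(x,\lambda)=0$ if and only if $\lambda$ is a global maximum of $f(x,\cdot)$;*

$(ii)$ *$h(x,a)\ge0\ge h(x,b)$, and the sets $\{h(x,\cdot)>0\}$ and $\{h(x,\cdot)<0\}$ are open in $[a,b]$;*

$(iii)$ *$h(\cdot,\lambda)$ is continuous, and $h$ is jointly continuous if $f$ is.*

PROOF. The global maxima of $f(x,\cdot)$ form a non-empty, closed and connected set, that is, an interval $[p,q]$. Hence $h(x,\cdot)$ is positive on $[a,p[$, zero on $[p,q]$ and negative on $]q,b]$. This gives $(i)$ and $(ii)$. For $(iii)$, write
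$$h(x,\lambda)=\max_{t\in[0,1]}f(x,\lambda+t(b-\lambda))-\max_{t\in[0,1]}f(x,\lambda+t(a-\lambda)).$$
Then apply Proposition A, with $Z=X$ for fixed $\lambda$, or with $Z=X\times[a,b]$ when $f$ is continuous. △

We turn to the two theorems.

*Proof of Theorem 1.* Put $m(\lambda)=\inf_{x\in X}f(x,\lambda)$ and $\alpha=\sup_I m$. We may suppose $\alpha<+\infty$. Fix a real number $r>\alpha$. By $(a_1)$, for each $n$ there is a compact set $K_n\subseteq X$ such that $f\ge r$ on $(X\setminus K_n)\times I_n$. Since $m<r$, the set $K_n$ is non-empty and
$$m(\lambda)=\min_{x\in K_n}f(x,\lambda)\qquad\text{for all }\lambda\in I_n .$$

Fix $n$ and write $I_n=[a,b]$. Let $h$ be the function that Proposition 1 associates with $f_{|X\times I_n}$, and let $h^{\pm}=\max\{\pm h,0\}$. For $\lambda\in I_n$, set
$$u(\lambda)=\min_{x\in K_n}\big(f(x,\lambda)+h^+(x,\lambda)\big),\qquad v(\lambda)=\min_{x\in K_n}\big(f(x,\lambda)+h^-(x,\lambda)\big).$$
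These functions are continuous, by $(iii)$ and Proposition A applied to $-(f+h^\pm)$. Since $\min\{h^+,h^-\}=0$, we have $\min\{u,v\}=m$. By $(ii)$, $h^-(\cdot,a)=0$ and $h^+(\cdot,b)=0$, so $u(a)\ge v(a)$ and $u(b)\le v(b)$. The intermediate value theorem therefore gives $\lambda_n\in I_n$ such that
$$u(\lambda_n)=v(\lambda_n)=m(\lambda_n).\tag{1}$$

Recall that $f(\cdot,\lambda_n)\ge m(\lambda_n)$ and $h^\pm\ge0$. So, by $(1)$, a point realizing the minimum $u(\lambda_n)$ is a global minimum of $f(\cdot,\lambda_n)$ at which $h(\cdot,\lambda_n)\le0$. Likewise, a point realizing $v(\lambda_n)$ is a global minimum at which $h(\cdot,\lambda_n)\ge0$. The global minima of $f(\cdot,\lambda_n)$ form a connected set, so the intermediate value theorem gives one of them, say $x_n$, with $h(x_n,\lambda_n)=0$. By $(i)$,
$$\max_{\lambda\in I_n}f(x_n,\lambda)=f(x_n,\lambda_n)=m(\lambda_n)\le\alpha.\tag{2}$$

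By $(2)$, the closed sets
$$C_n=\{x\in X: f(x,\lambda)\le\alpha\ \text{ for all }\lambda\in I_n\}$$
are non-empty. They form a non-increasing sequence inside the compact set $K_1$, and so they have a common point $x^*$. Thus $\sup_{\lambda\in I}f(x^*,\lambda)\le\alpha$, as required. △

*Proof of Theorem 2.* Suppose that some real number $r$ satisfies
$$\sup_I\inf_X f<r<\inf_X\sup_I f,\tag{3}$$
and let $h$ be as in Proposition 1. By $(i)$ and the second inequality in $(3)$,
$$f(x,\lambda)<r\quad\Longrightarrow\quad h(x,\lambda)\ne0.\tag{4}$$
Consider the sets
$$A=\bigcup_{x\in X}\{\lambda\in I:f(x,\lambda)<r,\ h(x,\lambda)>0\},\qquad B=\bigcup_{x\in X}\{\lambda\in I:f(x,\lambda)<r,\ h(x,\lambda)<0\}.$$
They are open in $I$, by $(ii)$ and the upper semicontinuity of $f(x,\cdot)$. They cover $I$, by $(4)$ and the first inequality in $(3)$. By $(ii)$, it follows that $a\in A$ and $b\in B$.

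As $I$ is connected, the open set $A\cap B$ is non-empty, and hence it contains some $\lambda\in D$. The continuous function $h(\cdot,\lambda)$ then takes both signs on the set $\{x\in X:f(x,\lambda)<r\}$, which is connected by $(a_2)$. So it vanishes at a point of this set, contradicting $(4)$. △

**REMARK 2.** - Several ingredients above come from earlier work. Locating a set of maxima to the left or to the right of $\lambda$ is the order-theoretic idea underlying Ricceri's principle in [5]. Covering a segment by two sets that must meet, as in the proof of Theorem 2, is familiar from the elementary minimax proofs of Joó ([2]) and Komiya ([4]). The last paragraph of the proof of Theorem 1 is the usual finite intersection argument, which also proves Proposition 2.1 of [7].

The simplification comes from the function $h$ and the penalized minima $u$ and $v$. With them, there is no need to show that the sets of minima or maxima vary semicontinuously, that a graph is connected, or that two graphs intersect.

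&nbsp;

**References**

[1] C. BERGE, *Topological spaces*, Oliver & Boyd, 1963.

[2] I. JOÓ, *A simple proof for von Neumann's minimax theorem*, Acta Sci. Math. (Szeged), **42** (1980), 91-94.

[3] E. KLEIN and A. C. THOMPSON, *Theory of correspondences*, John Wiley & Sons, 1984.

[4] H. KOMIYA, *Elementary proof for Sion's minimax theorem*, Kodai Math. J., **11** (1988), 5-7.

[5] B. RICCERI, *Some topological mini-max theorems via an alternative principle for multifunctions*, Arch. Math. (Basel), **60** (1993), 367-377.

[6] B. RICCERI, *Nonlinear eigenvalue problems*, in "Handbook of Nonconvex Analysis and Applications", D. Y. Gao and D. Motreanu eds., 543-595, International Press, 2010.

[7] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., **2** (2017), 99-152.

[8] B. RICCERI, *Minimax theorems in a fully non-convex setting*, arXiv:1812.06826 (2018).

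[9] M. SION, *On general minimax theorems*, Pacific J. Math., **8** (1958), 171-176.

[10] W.-T. WU, *A remark on the fundamental theorem in the theory of games*, Sci. Record (N.S.), **3** (1959), 229-233.
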